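\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Po}{\mathcal{P}_{\Omega}}
\newcommand{\Poc}{\mathcal{P}_{\Omega^{\perp}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bdiag}{bdiag}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of Exact Recovery for Non-Random Missing
Multidimensional Time Series via Stable Rank Estimates}
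\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaps in multidimensional time series often follow no probability law. Shu, Li,
Jin and Zhou showed that \textit{Low-Rank Tensor Completion with Temporal
Isometric Delay-embedding Transform} (LRTC-TIDT) fills such gaps exactly, and
stably under noise, when a sampling condition and an incoherence condition hold.
However, their proof takes six lemmas, a dual certificate and a further
perturbation argument. We give a self-contained proof of both guarantees in about
one page. It compares two elementary estimates of the spectral norm of the
transformed error, and it needs no tangent space, operator inversion or dual
certificate. The same proof gives a sampling condition that is free of
incoherence and has an optimal constant. A short additional step replaces the
original dimension-dependent error bound by ten times the noise level.
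\end{abstract}

\section{Introduction}

Traffic counts, network flows and temperature fields are naturally stored as
tensors whose first mode is time. An outage can erase every entry in a time
window, and in forecasting the last window is absent by definition. Completion
theory based on random sampling does not cover these patterns.

One remedy is to minimize the nuclear norm of an array of shifted copies of the
data. Liu and Zhang \cite{LZ} proved deterministic guarantees of this kind for
\textit{Convolution Nuclear Norm Minimization} (CNNM), and related models are
studied in \cite{SLJW,LLDYL}. Shu, Li, Jin and Zhou \cite{SLJZ} introduced
LRTC-TIDT. Their main result is an exact recovery theorem, obtained as the
noise-free case of an error bound \cite[Theorems 4.1 and 4.2]{SLJZ}.

The proof of that result has three layers \cite[Appendix C]{SLJZ}. First,
incoherence is used to invert the sampling operator on a tangent space. Second,
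a dual certificate is constructed and estimated. Third, the argument of Cand\`es
and Plan \cite{CP} is adapted to handle noise. Since the objective of LRTC-TIDT
is a multiple of that of CNNM with a kernel of full size in every non-temporal
mode, one could also approach it through \cite{LZ}. That would only move the
certificate construction into a citation.

We take a different route, whose ideas have the following sources. Donoho and
Stark \cite{DS}, following Logan, derived $\ell_1$ recovery from an uncertainty
principle. The corresponding null space criterion for the nuclear norm is due to
Oymak and Hassibi \cite{OH}; see \cite{OMFH} for its relation to Mirsky's
singular value inequality \cite{Mi}. The closest earlier argument is that of Xu,
Yi, Dasgupta, Cai, Jacob and Cho \cite[Theorem 1]{XYD}. For the square Hankel
matrix of one noiseless series, they verify this criterion without incoherence,
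by comparing the spectral and Frobenius norms of the error. We apply the same
comparison to the Fourier blocks of the Hankel tensor, include noise, and prove
both sides of the comparison directly. In particular, neither the null space
criterion nor Mirsky's inequality is assumed. Table~\ref{tab} summarizes the
differences.

\begin{table}[ht]
\centering
\small
\caption{Proofs of recovery under deterministic sampling.}\label{tab}
\begin{tabular}{l||c|c|c|l}
\hline
Work & Tensor data & Noise & Incoherence-free & Main tool\\
\hline
Liu and Zhang \cite{LZ} & yes & yes & no & dual certificate\\
Shu et al.\ \cite{SLJZ} & yes & yes & no & dual certificate\\
Xu et al.\ \cite[Theorem 1]{XYD} & no & no & yes & null space criterion\\
This paper & yes & yes & yes & inequality \eqref{dual}\\
\hline
\end{tabular}
\end{table}

The paper makes three contributions:
\begin{itemize}
\item Theorems 4.1 and 4.2 of \cite{SLJZ} are proved with their original
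hypotheses and constants. The tools are the matrix SVD, Parseval's identity, and
the triangle and Cauchy--Schwarz inequalities.
\item The proof shows that incoherence is unnecessary. A condition on the rank
and the number of missing entries suffices.
\item The constant in that condition is shown to be optimal, and the dependence
on the dimensions is removed from the error bound.
\end{itemize}

Section~\ref{sec:pre} fixes notation and recalls the model.
Section~\ref{sec:method} states the two lemmas, and Section~\ref{sec:theory}
states the recovery theorems. Section~\ref{sec:disc} gives two refinements, and
Section~\ref{sec:conc} concludes. Appendices \ref{app:lem} and \ref{app:thm}
contain the entire proof of the main results.

\section{Preliminaries}\label{sec:pre}

\subsection{Tensor Algebraic Framework}

We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the spectral,
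Frobenius and nuclear norms of a complex matrix, and put
$\langle X,Y\rangle=\re\tr(X^*Y)$. Expanding $Y$ in its SVD gives
\begin{equation}\label{dual}
|\langle X,Y\rangle|\le\norm{X}\,\norm{Y}_*.
\end{equation}

Throughout, $n=n_1\cdots n_p$. For a tensor $\Z$ of size
$a\times b\times n_1\times\cdots\times n_p$, let $\Z_{\mathcal F}$ be its
unnormalized discrete Fourier transform along the last $p$ modes. The $n$ face
slices of $\Z_{\mathcal F}$, each of size $a\times b$, are the \emph{Fourier
slices} of $\Z$. They form the block diagonal matrix $\bdiag(\Z_{\mathcal F})$.

\begin{defn}[T-SVD framework \cite{KM,QW}]
The t-product $*$, the transpose $(\cdot)^{\mathrm T}$ and the t-SVD
$\Z=\U*\mathcal S*\V^{\mathrm T}$ act on each Fourier slice as the matrix
product, the conjugate transpose and the matrix SVD. The \emph{t-SVD rank} of
$\Z$ is the largest rank of a Fourier slice, and the skinny t-SVD keeps that
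many columns. The \emph{multi-rank sum} is $\rank\bdiag(\Z_{\mathcal F})$. The
\emph{tensor nuclear norm} is
$\norm{\Z}_{\circledast}=\norm{\bdiag(\Z_{\mathcal F})}_*/n$.
\end{defn}

\subsection{The LRTC-TIDT Model}

For $\X\in\mathbb R^{t\times n_1\times\cdots\times n_p}$, the temporal Hankel
tensor $\Hk(\X)\in\mathbb R^{t\times k\times n_1\times\cdots\times n_p}$ has
entries
\[
[\Hk(\X)](i,j,i_1,\dots,i_p)=\frac1{\sqrt k}\,\X(i+j-1,i_1,\dots,i_p),
\]
with time read modulo $t$. As in \cite{SLJZ}, each face slice consists of the
first $k$ columns of a $t\times t$ anti-circulant matrix, so $1\le k\le t$.

Let $\M\ne0$ be the target, and let $r$ and $r_s$ be the t-SVD rank and the
multi-rank sum of $\Hk(\M)$. Let $\Omega$ be an arbitrary set of observed
positions, and let
\[
m=nt-|\Omega|
\]
be the number of missing entries. The projection $\Po$ sets these entries to
zero, and $\Poc(\X)=\X-\Po(\X)$. The noiseless model is
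\begin{equation}\label{model}
\min_{\X}\ \norm{\Hk(\X)}_{\circledast}\quad\text{s.t.}\quad\Po(\X)=\Po(\M).
\end{equation}
Given data $\Y$ with $\norm{\Po(\M-\Y)}_F\le\delta$, the noisy model is
\begin{equation}\label{noisy}
\min_{\X}\ \norm{\Hk(\X)}_{\circledast}\quad\text{s.t.}\quad
\norm{\Po(\X-\Y)}_F\le\delta.
\end{equation}
Model \eqref{model} is the case $\delta=0$.

\section{Methodology}\label{sec:method}

The whole argument concerns the linear map
\[
L(\X)=\bdiag\bigl(\Hk(\X)_{\mathcal F}\bigr)\in\mathbb C^{nt\times nk}.
\]
By definition, both models minimize $\norm{L(\X)}_*/n$, and $\rank L(\M)=r_s$.

\subsection{Errors on the Missing Entries}

\begin{lemma}\label{lem:spread}
Every $\D\in\mathbb R^{t\times n_1\times\cdots\times n_p}$ satisfies
\[
\norm{L(\D)}_F=\sqrt n\,\norm{\D}_F,\qquad
\norm{L(\Poc(\D))}\le\sqrt{m/k}\;\norm{\D}_F.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:spread}.
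\end{proof}

\subsection{Errors That Do Not Increase the Nuclear Norm}

The next estimate also follows from the singular value inequality used in
\cite{OMFH}. We prove it from \eqref{dual} alone.

\begin{lemma}\label{lem:descent}
Let $A,B\in\mathbb C^{N\times K}$ with $N\ge K$, and let $R=\rank A$. If
$\norm{A+B}_*\le\norm{A}_*$, then
\[
\norm{B}_F\le\sqrt{2R}\,\norm{B}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

The two lemmas bound the \emph{stable rank} $\norm{B}_F^2/\norm{B}^2$ of a
nonzero transformed error $B=L(\D)$ from opposite sides. It is at least $nk/m$
if $\D$ vanishes on $\Omega$. It is at most $2r_s$ if adding $\D$ to $\M$ does
not increase the objective. When $2r_sm<nk$, no error can do both.

\section{Recovery Theory}\label{sec:theory}

We recall the two hypotheses of \cite{SLJZ} and then state the results.

\subsection{Minimum Temporal Sampling Rate}

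\begin{defn}[\cite{SLJZ}]
The minimum temporal sampling rate of $\Omega$ is
\[
\rho(\Omega)=\frac1t\min_{i_1,\dots,i_p}
\bigl|\{i:(i,i_1,\dots,i_p)\in\Omega\}\bigr|.
\]
\end{defn}

\subsection{Temporal Hankel Tensor Incoherence}

\begin{defn}[\cite{SLJZ}]
Let $\Hk(\M)=\U*\mathcal S*\V^{\mathrm T}$ be a skinny t-SVD. The incoherence
conditions with parameter $\mu>0$ are
\begin{equation}\label{inc}
\max_{1\le i\le t}\norm{\U^{\mathrm T}*\mathfrak e_t^{(i)}}_F^2
\le\frac{\mu r}{tn},\qquad
\max_{1\le j\le k}\norm{\V^{\mathrm T}*\mathfrak e_k^{(j)}}_F^2
\le\frac{\mu r}{kn}.
\end{equation}
Here $\mathfrak e_d^{(i)}$ has size $d\times1\times n_1\times\cdots\times n_p$,
and its only nonzero entry is a $1$ with first index $i$.
\end{defn}

These conditions serve only to bound $\mu r$ from below.

\subsection{Main Results}

The first two statements are Theorems 4.1 and 4.2 of \cite{SLJZ}.

\begin{theorem}[Exact recovery]\label{thm:exact}
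If $\M$ satisfies \eqref{inc} and
\begin{equation}\label{cond1}
\rho(\Omega)>1-\frac{k}{2\mu r(r_s+1)t},
\end{equation}
then $\M$ is the unique solution of \eqref{model}.
\end{theorem}

\begin{theorem}[Stable recovery]\label{thm:stable}
Let $\alpha\in(0,1)$. If $\M$ satisfies \eqref{inc} and
\begin{equation}\label{cond2}
\rho(\Omega)>1-\frac{\alpha k}{2\mu r(r_s+1)t},
\end{equation}
then every solution $\hat\M$ of \eqref{noisy} satisfies
\[
\norm{\hat\M-\M}_F\le\bigl(2C_\alpha\sqrt{nt}+2\bigr)\delta,\qquad
C_\alpha=\frac{\sqrt{r_s+1-\alpha}+\sqrt{r_s+1}}
{\sqrt{r_s+1-\alpha}-\sqrt{\alpha r_s}}.
\]
\end{theorem}

Both are consequences of the following statement, which does not assume
\eqref{inc}.

\begin{theorem}[Recovery without incoherence]\label{thm:rank}
Suppose that $q:=\sqrt{2r_sm/(nk)}<1$. Then $\M$ is the unique solution of
\eqref{model}, and every solution $\hat\M$ of \eqref{noisy} satisfies
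\begin{equation}\label{bound}
\norm{\hat\M-\M}_F\le\frac{2\sqrt{2r_s}}{1-q}\,\delta.
\end{equation}
\end{theorem}
\begin{proof}
All three theorems are proved in Appendix~\ref{app:thm}.
\end{proof}

For forecasting, \cite{SLJZ} guarantees horizons $h<k/(2\mu r(r_s+1))$.
Theorem~\ref{thm:rank} extends this range.

\begin{prop}
Suppose that exactly the last $h$ time slices are missing. If $h<k/(2r_s)$, then
$\M$ is the unique solution of \eqref{model}.
\end{prop}
\begin{proof}
Here $m=nh$, so $q^2=2r_sh/k<1$.
\end{proof}

\section{Discussion}\label{sec:disc}

The two refinements below are not used in the proof of the main results.

\subsection{Optimality of the Constant}

The condition $q<1$ cannot be relaxed to $q\le1$, whatever the sizes
$n_1,\dots,n_p$. Take $k=t$ even, let all entries of $\M$ equal $1$, and observe
exactly the even times. Then $r_s=1$ and $m=nt/2$, so $q=1$. The tensor
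$\X(i,i_1,\dots,i_p)=(-1)^i$ agrees with $\M$ on $\Omega$. Moreover, $L(\X)$
arises from $L(\M)$ by changing the signs of some rows and columns. The two
nuclear norms are therefore equal, and $\M$ is not the unique solution.

\subsection{A Dimension-Free Error Bound}

A standard step from null space analyses of noisy recovery (compare \cite{KKRT})
removes the factor $\sqrt{r_s}$ from \eqref{bound}.

\begin{prop}\label{prop:free}
If $q<1$, every solution $\hat\M$ of \eqref{noisy} satisfies
$\norm{\hat\M-\M}_F\le2\sqrt2\,\delta/(1-q)$. In particular,
$\norm{\hat\M-\M}_F\le10\,\delta$ under \eqref{inc} and \eqref{cond1}.
\end{prop}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\section{Conclusion}\label{sec:conc}

The exact and stable recovery guarantees for LRTC-TIDT follow from two facts.
The temporal Hankel transform turns an error with few nonzero entries into a
matrix of large stable rank. A perturbation that does not increase the nuclear
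norm of a low-rank matrix has small stable rank. The resulting condition
$2r_sm<nk$ depends on how many entries are missing and not on where they lie.
It is a worst-case condition, so particular patterns may tolerate more missing
entries.

\appendix

\section{Proof of Lemmas \ref{lem:spread} \& \ref{lem:descent}}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:spread}}\label{app:spread}

\begin{proof}
Each entry of $\D$ occurs $k$ times in $\Hk(\D)$, with weight $1/\sqrt k$. Hence
$\norm{\Hk(\D)}_F=\norm{\D}_F$, and Parseval's identity gives the first claim.

Let $\mathcal E$ have one entry equal to $1$ and all others equal to $0$. Each
diagonal block of $L(\mathcal E)$ consists of $k$ columns of a $t\times t$
permutation matrix, multiplied by a scalar of modulus $1/\sqrt k$. Thus
$\norm{L(\mathcal E)}=1/\sqrt k$. The triangle and Cauchy--Schwarz inequalities
now give
\[
\norm{L(\Poc(\D))}\le\frac1{\sqrt k}\sum_{\omega\notin\Omega}|\D(\omega)|
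\le\sqrt{\frac mk}\,\norm{\D}_F.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

\begin{proof}
Let $A=U\Sigma V^*$ be a skinny SVD, so that $U$ and $V$ have $R$ orthonormal
columns. Let $B=U_B\Sigma_BV_B^*$ be an SVD with $U_B\in\mathbb C^{N\times K}$,
and put $W=U_BV_B^*$. Then $W^*W=I_K$ and $\langle W,B\rangle=\norm{B}_*$.

The subspace $\mathbb K=\{\bm x\in\mathbb C^K:U^*W\bm x=V^*\bm x\}$ has
codimension at most $R$. For $\bm a\in\mathbb C^R$ and $\bm x\in\mathbb K$,
\[
\norm{U\bm a+W\bm x}_2^2
=\norm{\bm a}_2^2+2\re(\bm a^*V^*\bm x)+\norm{\bm x}_2^2
=\norm{V\bm a+\bm x}_2^2.
\]
So $V\bm a+\bm x\mapsto U\bm a+W\bm x$ is a well-defined linear isometry on a
subspace of $\mathbb C^K$. Extend it by zero on the orthogonal complement to
obtain a matrix $G$ with $\norm{G}\le1$.

Since $GV=U$, we have $\langle G,A\rangle=\norm{A}_*$. Since $G-W$ vanishes on
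$\mathbb K$, it has rank at most $R$. Its spectral norm is at most $2$, so
$\norm{G-W}_*\le2R$. By \eqref{dual},
\begin{equation}\label{chain}
\begin{aligned}
\norm{A}_*\ge\norm{A+B}_*\ge\langle G,A+B\rangle
&=\norm{A}_*+\norm{B}_*+\langle G-W,B\rangle\\
&\ge\norm{A}_*+\norm{B}_*-2R\norm{B}.
\end{aligned}
\end{equation}
Hence $\norm{B}_*\le2R\norm{B}$, and
$\norm{B}_F^2\le\norm{B}\,\norm{B}_*\le2R\norm{B}^2$.
\end{proof}

\section{Proof of Theorems \ref{thm:exact}--\ref{thm:rank}}\label{app:thm}

\subsection{Proof of Theorem \ref{thm:rank}}\label{app:rank}

\begin{proof}
Let $\hat\M$ be any feasible point of \eqref{noisy} whose objective value is at
most that of $\M$. Every solution qualifies, because $\M$ is feasible. Put
$\D=\hat\M-\M$. Then $\norm{\Po(\D)}_F\le2\delta$, so Lemma~\ref{lem:spread}
gives $\norm{L(\Po(\D))}\le\norm{L(\Po(\D))}_F\le2\sqrt n\,\delta$.

Apply Lemma~\ref{lem:descent} with $A=L(\M)$, $B=L(\D)$ and $R=r_s$. Then split
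$\D=\Poc(\D)+\Po(\D)$ and use Lemma~\ref{lem:spread}:
\[
\norm{\D}_F=\frac{\norm{B}_F}{\sqrt n}
\le\sqrt{\frac{2r_s}{n}}\,\norm{B}
\le\sqrt{\frac{2r_s}{n}}\left(\sqrt{\frac mk}\,\norm{\D}_F+2\sqrt n\,\delta\right)
=q\norm{\D}_F+2\sqrt{2r_s}\,\delta.
\]
This is \eqref{bound}. For $\delta=0$ it forces $\hat\M=\M$, so every other
feasible point of \eqref{model} has a strictly larger objective value.
\end{proof}

\subsection{Proof of Theorems \ref{thm:exact} \& \ref{thm:stable}}

\begin{proof}
It remains to compare constants. The Fourier slices $U_1,\dots,U_n$ of $\U$
together contain at least $r_s$ columns of unit length. Parseval's identity and
\eqref{inc} therefore give
\[
1\le r_s\le\sum_{l=1}^n\norm{U_l}_F^2
=n\sum_{i=1}^t\norm{\U^{\mathrm T}*\mathfrak e_t^{(i)}}_F^2\le\mu r.
\]
Each of the $n$ scalar series misses at most $t(1-\rho(\Omega))$ entries, so
$m\le nt(1-\rho(\Omega))$. Regard \eqref{cond1} as the case $\alpha=1$ of
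\eqref{cond2}. In either case,
\begin{equation}\label{q}
q^2\le\frac{2r_st(1-\rho(\Omega))}{k}
<\frac{\alpha r_s}{\mu r(r_s+1)}\le\frac{\alpha}{r_s+1}\le\frac12.
\end{equation}
Thus Theorem~\ref{thm:rank} applies, and Theorem~\ref{thm:exact} follows.

For $\alpha<1$, put $\gamma=\sqrt{\alpha r_s/(r_s+1-\alpha)}<1$. Then $q<\gamma$
by \eqref{q}. Dividing the numerator and denominator of $C_\alpha$ by
$\sqrt{r_s+1-\alpha}$ shows that $C_\alpha\ge2/(1-\gamma)\ge2/(1-q)$. Since
$r_s\le nt$, the bound \eqref{bound} yields
\[
\norm{\hat\M-\M}_F\le C_\alpha\sqrt{2nt}\,\delta
\le\bigl(2C_\alpha\sqrt{nt}+2\bigr)\delta.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:free}}\label{app:free}

\begin{proof}
Take $\D$, $A$, $B$ and $R=r_s$ as in Appendix~\ref{app:rank}, and $G$, $W$ and
$\mathbb K$ as in Appendix~\ref{app:descent}. Let
$\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$, and let $P$ be the
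orthogonal projection onto $\mathbb K^\perp$. The matrix $BP$ has rank at most
$R$, and its $i$th singular value is at most $\sigma_i$ because
$BPB^*\preceq BB^*$. Since $G-W=(G-W)P$, the first line of \eqref{chain} gives
\[
\norm{B}_*\le|\langle G-W,BP\rangle|\le2\norm{BP}_*\le2\sum_{i\le R}\sigma_i.
\]
Consequently,
\[
\sum_{i>R}\sigma_i^2\le\sigma_R\sum_{i>R}\sigma_i
\le\sigma_R\sum_{i\le R}\sigma_i\le\sum_{i\le R}\sigma_i^2.
\]
Let $Q$ be the orthogonal projection onto the span of the first $R$ right
singular vectors of $B$, so that $\norm{Q}_F=\sqrt R$. The last display gives
\[
\norm{B}_F\le\sqrt2\,\norm{BQ}_F
\le\sqrt{2R}\,\norm{L(\Poc(\D))}+\sqrt2\,\norm{L(\Po(\D))}_F.
\]
Divide by $\sqrt n$ and use Lemma~\ref{lem:spread} to obtain
$\norm{\D}_F\le q\norm{\D}_F+2\sqrt2\,\delta$, which is the first claim. Under
\eqref{inc} and \eqref{cond1}, we have $q<1/\sqrt2$ by \eqref{q}, and so
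$2\sqrt2/(1-q)<4+4\sqrt2<10$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CP}
E.~J. Cand\`es and Y.~Plan, \emph{Matrix completion with noise}, Proc. IEEE, 98
(2010), pp.~925--936.

\bibitem{DS}
D.~L. Donoho and P.~B. Stark, \emph{Uncertainty principles and signal recovery},
SIAM J. Appl. Math., 49 (1989), pp.~906--931.

\bibitem{KKRT}
M.~Kabanava, R.~Kueng, H.~Rauhut, and U.~Terstiege, \emph{Stable low-rank matrix
recovery via null space properties}, arXiv:1507.07184, 2015.

\bibitem{KM}
M.~E. Kilmer and C.~D. Martin, \emph{Factorization strategies for third-order
tensors}, Linear Algebra Appl., 435 (2011), pp.~641--658.

\bibitem{LLDYL}
W.~Li, Y.~Li, K.~Du, Y.~Yu, and G.~Liu, \emph{Inductive convolution nuclear norm
minimization for tensor completion with arbitrary sampling}, arXiv:2604.17001,
2026.

\bibitem{LZ}
G.~Liu and W.~Zhang, \emph{Recovery of future data via convolution nuclear norm
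minimization}, IEEE Trans. Inform. Theory, 69 (2023); arXiv:1909.03889.

\bibitem{Mi}
L.~Mirsky, \emph{Symmetric gauge functions and unitarily invariant norms},
Quart. J. Math., 11 (1960), pp.~50--59.

\bibitem{OH}
S.~Oymak and B.~Hassibi, \emph{New null space results and recovery thresholds
for matrix rank minimization}, arXiv:1011.6326, 2010.

\bibitem{OMFH}
S.~Oymak, K.~Mohan, M.~Fazel, and B.~Hassibi, \emph{A simplified approach to
recovery conditions for low rank matrices}, arXiv:1103.1178, 2011.

\bibitem{QW}
W.~Qin, H.~Wang, F.~Zhang, J.~Wang, X.~Luo, and T.~Huang, \emph{Low-rank
high-order tensor completion with applications in visual data}, IEEE Trans.
Image Process., 31 (2022), pp.~2433--2448.

\bibitem{SLJW}
H.~Shu, J.~Li, Y.~Jin, and H.~Wang, \emph{Guaranteed multidimensional time
series prediction via deterministic tensor completion theory}, arXiv:2501.15388,
2025.

\bibitem{SLJZ}
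H.~Shu, J.~Li, Y.~Jin, and L.~Zhou, \emph{Exact recovery of non-random missing
multidimensional time series via temporal isometric delay-embedding transform},
arXiv:2512.10191, 2025.

\bibitem{XYD}
W.~Xu, J.~Yi, S.~Dasgupta, J.-F. Cai, M.~Jacob, and M.~Cho,
\emph{Separation-free super-resolution from compressed measurements is possible:
an orthonormal atomic norm minimization approach}, arXiv:1711.01396, 2017.
Journal version, with J.~Gao: Inf. Inference, 12 (2023). The theorem number
refers to the arXiv version.

\end{thebibliography}

\end{document}
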